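\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\eof}{\hfill$\Box$\medskip}

\begin{document}

\title{The flattest mean-variance frontier under regime switching and random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

This paper determines how flat the efficient frontier can be in the asset-liability management model of Hu, Shi and Xu. We assume that the market price of risk has length at least one and that the interest rate stays in a band of width $k$. The asymptotic slope $S$ of the frontier at horizon $T$ then satisfies $1/S\le k+(e^T-1)^{-1/2}$, which is optimal up to an absolute constant. For markets with as many stocks as Brownian motions and switching intensity at most $q\le1/2$, we find the exact order of the infimum of $1+S^2$, jointly in $T$ and $q$, for each fixed $k>0$. There are transitions at $k=1/4$, $1/2$ and $1$. For instance, when $1/2<k<1$ the order is the smaller of $(1+T)^{3/(2\sqrt k)}e^{2(1-\sqrt k)^2T}$ and $(q^{-1}\sqrt{\log(1/q)})^{(1-k)/k}$. In this range, neither regime switching nor random coefficients alone produce the long-horizon worst case as $q\downarrow0$.

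\medskip
\textbf{Keywords.} Mean-variance, asset-liability management, regime switching, random interest rate, Sharpe ratio, logarithmic barrier.

\textbf{Mathematics Subject Classification (2020)} 91G10 93E20 60J65

\section{Introduction}

Zhou and Li \cite{ZL} computed the continuous-time mean-variance frontier by stochastic linear-quadratic (LQ) control. For deterministic coefficients, the efficient frontier in the plane of standard deviation and mean is a half-line with slope $(\exp(\int_0^T|\theta|^2dt)-1)^{1/2}$, where $\theta$ is the market price of risk. A persistent risk premium thus makes the slope grow exponentially with the horizon. Lim and Zhou \cite{LZ} allowed random coefficients in a complete market, and \v{C}ern\'y and Kallsen \cite{CK} treated quadratic hedging in general semimartingale models. Horizon effects in factor models were studied by Campbell and Viceira \cite{CV} and, for power utility, by Guasoni and Robertson \cite{GR}.

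Zhou and Yin \cite{ZY} solved the mean-variance problem with regime switching and found that regime risk can leave a positive minimal variance. Liabilities were added by Chen, Yang and Yin \cite{CYY}, Xie \cite{Xie}, and Shen, Wei and Zhao \cite{SWZ}. Hu, Shi and Xu \cite{HSX1,HSX2} developed an LQ theory whose coefficients depend on both the regime and the Brownian path. Chen and Luo \cite{CL} considered its extension to multi-dimensional states. The frontier obtained in \cite[Theorem 5.6]{HSX2} is
\begin{equation}\label{frontier}
\Var(X(T))=\frac{N}{1-N}\big(\E X(T)-z_0\big)^2+\Var_{\min},\qquad N=P_0h_{2,0}^2+M_1,
\end{equation}
where the constants come from systems of backward stochastic differential equations (BSDEs). Its asymptotic slope is $S=\sqrt{(1-N)/N}$, so that $1+S^2=1/N$. The estimate available there is $0<N<1$, under a feasibility condition that itself involves a BSDE. We are not aware of an earlier sharp bound on $N$ for this class of markets.

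This paper asks how far the inequality $N<1$ can be improved. We assume $|\theta|\ge1$ and $0\le r\le k$, where $r$ is the interest rate. Other bounds reduce to these by scaling; in general, $k$ is the range of the interest rate divided by the squared lower bound for $|\theta|$. For all such markets, we prove
\begin{equation}\label{intro1}
\frac1S\le k+\frac1{\sqrt{e^T-1}},
\end{equation}
and show that this is optimal up to an absolute constant for every $k$ and $T$ (Theorem \ref{general}).

Our main result concerns markets with as many stocks as Brownian motions, in which only the regime cannot be hedged. Let $N^*(T,k,q)$ be the supremum of $N$ over such markets when each regime is left at rate at most $q$. For fixed $0<k\le1$, Theorem \ref{main} states that
\begin{equation}\label{intro2}
N^*(T,k,q)\asymp g_k(T)+\chi_k(q),\qquad T>0,\quad 0\le q\le\tfrac12,
\end{equation}
with constants depending only on $k$. Here $\chi_k(0)=0$ and
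\begin{align}
g_k(T)&=\begin{cases}
e^{-(1-2k)T},&0<k<1/4,\\
(1+T)^{-1}e^{-T/2},&k=1/4,\\
(1+T)^{-3/(2\sqrt k)}e^{-2(1-\sqrt k)^2T},&1/4<k<1,\\
(1+T)^{-1/2},&k=1,
\end{cases}\label{g}\\
\chi_k(q)&=\begin{cases}
q,&0<k<1/2,\\
q\log(1/q),&k=1/2,\\
\big(q/\sqrt{\log(1/q)}\big)^{(1-k)/k},&1/2<k<1,\\
1/\log(1/q),&k=1.
\end{cases}\label{chi}
\end{align}
For $k>1$ we have $N^*(T,k,q)\ge(1-k^{-2})^2$, even when $q=0$.

Thus, in a complete market, exponential growth of the slope is guaranteed exactly when $k<1$. Any positive switching intensity caps the guaranteed slope. If the coefficients are deterministic in each regime and $k>1/2$, the right side of \eqref{intro2} becomes $e^{-T}+q^{1/(2k)}$ (Proposition \ref{det}). For $1/2<k\le1$ we have $q^{1/(2k)}=o(\chi_k(q))$, so the worst case requires both features that are combined in \cite{HSX2}. The extremal examples have one stock with constant excess return and volatility, and at most two regimes. Their interest rates are allowed to depend on the horizon.

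We start from the duality between payoffs and discount factors of Hansen and Richard \cite{HR} and Hansen and Jagannathan \cite{HJ}; see also \v{C}ern\'y \cite{Ce}. We project the positive part of a signed discount factor onto a single Brownian motion, a volatility comparison in the spirit of Hajek \cite{Ha}. The interest rate then becomes a bounded drift control, and regime switching becomes a source term with a quadratic cost. The two-valued drifts that we use are familiar from the bounded-velocity follower problem of Bene\v{s}, Shepp and Witsenhausen \cite{BSW}. The powers of $T$ in \eqref{g} arise from a logarithmic barrier, as in Bramson \cite{Br}. Lemma \ref{barrier} is an estimate of a known type, proved by the Girsanov and Bessel bridge method used in \cite{BBHR}.

Section \ref{sec:form} formulates the worst-case problem. Section \ref{sec:aux} solves the drift control problem up to constants, and Section \ref{sec:sol} proves \eqref{intro2}. Section \ref{sec:app} establishes \eqref{intro1} and its optimality.

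\section{Problem formulation}\label{sec:form}

We use the market of \cite[Section 5]{HSX2}. Let $W$ be an $n$-dimensional Brownian motion. Let $\alpha$ be an independent Markov chain on $\cM=\{1,\dots,\ell\}$, with generator $(q_{ij})$ and $\alpha_0=i_0$. The augmented filtrations of $(W,\alpha)$ and $W$ are $(\cF_t)$ and $(\cF^W_t)$. There are $m\le n$ stocks. A portfolio $\pi$ is an $\R^m$-valued $(\cF_t)$-progressive process with $\E\int_0^T|\pi|^2dt<\infty$. The surplus of assets over liabilities satisfies
\begin{equation}\label{surplus}
dX=(rX+\pi'\mu+b)\,dt+(\pi'\sigma+\rho')\,dW,\qquad X(0)=x,
\end{equation}
with all coefficients evaluated at $(t,\alpha_t)$. The investor minimizes $\Var(X(T))$ subject to $\E X(T)=z$.

\begin{assumption}\label{A1}
For each $i\in\cM$, the processes $r,b,\mu,\rho,\sigma$ evaluated at $(\cdot,i)$ are bounded and $(\cF^W_t)$-progressive, and $\sigma\sigma'\ge\delta I_m$ for some $\delta>0$.
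\end{assumption}

\begin{assumption}\label{A2}
With $\theta=\sigma'(\sigma\sigma')^{-1}\mu$, we have $|\theta(t,i)|\ge1$ and $0\le r(t,i)\le k$ for all $t$ and $i$.
\end{assumption}

Let $Y^\pi$ solve \eqref{surplus} with $x=0$, $b=0$ and $\rho=0$, and let $\cG\subset L^2(\cF_T)$ be the linear space of all $Y^\pi(T)$. Define
\begin{equation}\label{N}
N=\inf_{Y\in\cG}\E(1-Y)^2 .
\end{equation}
The formula for the optimal value in \cite[Section 5]{HSX2}, with zero capital, no liability and target $1$, shows that this is the constant $N$ in \eqref{frontier}. Every target $z$ is feasible if and only if some $Y\in\cG$ has nonzero mean, that is, if and only if $N<1$.

\begin{remark}\label{scale}
Subtracting a bounded deterministic function $r_0$ from $r$ leaves $\cG$ unchanged: multiply $Y^\pi(t)$ and $\pi(t)$ by $\exp(\int_t^Tr_0)$. Suppose that $|\theta|\ge\vartheta>0$ and $r_0\le r\le r_0+\Delta$. A change of time unit then gives Assumption \ref{A2} with $k=\Delta/\vartheta^2$, horizon $\vartheta^2T$ and generator $(q_{ij}/\vartheta^2)$.
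\end{remark}

The worst-case problem is to evaluate
\begin{equation}\label{worst}
N^*(T,k,q)=\sup\Big\{N:\ \text{Assumptions \ref{A1} and \ref{A2} hold},\ m=n,\ \max_i|q_{ii}|\le q\Big\}.
\end{equation}
The supremum runs over the dimensions, the chain and all the coefficients. We write $A\lesssim A'$ if $A\le CA'$ for a constant $C$ depending only on $k$, and $A\asymp A'$ if this holds in both directions.

We first recall the dual description of $N$. Put $\lambda_j(t)=q_{\alpha_{t-}j}\one_{\{\alpha_{t-}\ne j\}}$, and let $\Pi^j_t$ be the number of jumps into $j$ up to time $t$, minus $\int_0^t\lambda_j\,ds$. For $\beta\in\R$, a \emph{$\beta$-deflator} is a solution of
\begin{equation}\label{deflator}
dD=(\beta-r)D\,dt+(\eta-D\theta)'dW+\sum_j\psi_j\,d\Pi^j,\qquad \sigma\eta=0,
\end{equation}
where $\eta,\psi_j$ are predictable and $\E\int_0^T(|\eta|^2+\sum_j\lambda_j\psi_j^2)dt<\infty$. A deflator may change sign. Notice that $\theta'\eta=0$, and that $\eta=0$ if $m=n$.

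\begin{lemma}\label{dual}
Under Assumption \ref{A1}, for every $\beta\in\R$,
\[
N=\max_D\E[2D_T-D_T^2]=\max_{D\ne0}\frac{(\E D_T)^2}{\E D_T^2}>0,
\]
where $D$ ranges over the $\beta$-deflators. One of them satisfies $\E D_T=\E D_T^2=N$. Moreover, $N^*(T,k,q)$ is nonincreasing in $T$.
\end{lemma}

\pf For $\xi\in L^2(\cF_T)$, set $D_t=\E[e^{\int_t^T(r-\beta)ds}\xi\mid\cF_t]$. Martingale representation gives $dD=(\beta-r)D\,dt+Z'dW+\sum_j\psi_jd\Pi^j$. By It\^o's formula,
\[
\E[\xi Y^\pi(T)]=\E\int_0^Te^{\beta(T-t)}\pi'\sigma(Z+D\theta)\,dt .
\]
So $\cG^\perp$ consists exactly of the terminal values of $\beta$-deflators. The formulas follow by projecting $1$ onto $\cG^\perp$. The choice $D_0=1$, $\eta=0$, $\psi=0$ gives a positive deflator, whence $N>0$.

Finally, freeze the path of $(W,\alpha)$ on $[0,t]$. For almost every such path, the remaining market belongs to the class in \eqref{worst} with horizon $T-t$, and $D$ is a deflator for it. Hence $\E[2D_T-D_T^2\mid\cF_t]\le N^*(T-t,k,q)$. Taking expectations proves the monotonicity.
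\eof

\section{A control problem with bounded drift}\label{sec:aux}

Fix $k>0$ and put $\nu=1-k$. Let $B$ be a one-dimensional Brownian motion with augmented filtration $(\cF^B_t)$. A \emph{control} is an $(\cF^B_t)$-progressive process $u$ with values in $[0,k]$. A \emph{source} is an $(\cF^B_t)$-predictable process $\zeta\ge0$ with $\E\int_0^T\zeta^2dt<\infty$. Consider
\begin{equation}\label{U}
dU=\big[(k-\tfrac12-u)U+\zeta\big]dt+U\,dB,\qquad U_0\ge0 .
\end{equation}
With $G_s=B_T-B_{T-s}-\nu s$, variation of constants yields
\begin{equation}\label{voc}
0\le U_T\le U_{T-s}e^{G_s}+\int_0^s\zeta_{T-y}e^{G_y}dy,\qquad 0\le s\le T,
\end{equation}
with equality on the right if $u=0$. We have $\E e^{G_s}=e^{(k-1/2)s}$ and $\E e^{2G_s}=e^{2ks}$. The drift of $U^2$ is $2(k-u)U^2+2\zeta U$. Thus $U^2$ is a submartingale, and it is a martingale while $u=k$ and $\zeta=0$.

In this section we take $\zeta=0$ and $U_0>0$, and study
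\[
\Phi(T)=\sup_u\frac{(\E U_T)^2}{\E U_T^2},\qquad U_t=U_0\exp\Big(B_t-\nu t-\int_0^tu\,ds\Big).
\]
The value does not depend on $U_0$. Constant controls and the Cauchy--Schwarz inequality give $e^{-T}\le\Phi(T)\le1$.

We need an estimate for a logarithmic barrier. Fix $v\in[0,1]$, $p>0$ and $s_0\ge1$, with $p/s_0\le(1-v)/2$ if $v<1$. Set
\[
f(s)=p\log(1+s/s_0),\qquad \varphi(t)=f(T)-f(T-t),\qquad Z_t=y+vt+\varphi(t)-B_t .
\]
For $y>0$, let $\tau$ be the first zero of $Z$ in $[0,T]$, with $\inf\emptyset=\infty$. Put
\[
J(y)=\E[e^{-Z_T};\tau>T],\qquad \Theta=e^{-v^2T/2-vf(T)},\qquad
\kappa=\begin{cases}3/2,&v<1,\\1/2,&v=1.\end{cases}
\]
If $Z$ starts from $y_0\ge0$, Fubini's theorem gives
\begin{equation}\label{fubini}
\int_{y_0}^\infty J(y)\,dy=\E\exp\Big(-Z_T-\big(\min_{t\le T}Z_t\big)^-\Big).
\end{equation}

\begin{lemma}\label{barrier}
For $T\ge1$, the following hold with constants depending only on $v,p,s_0$.
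\begin{itemize}
\item[(i)] $J(y)\lesssim(1+y)e^{-vy}\,\Theta\,T^{-\kappa}$ for $y>0$.
\item[(ii)] $J(y)\gtrsim ye^{-vy}\,\Theta\,T^{-\kappa}$ for $0<y\le2\sqrt T$.
\item[(iii)] If $y=1$, then $\PP(\tau\in dt)\lesssim(1+t)^{-3/2}e^{-v^2t/2-v\varphi(t)}dt$ on $[0,T]$.
\end{itemize}
\end{lemma}

\pf Let $\widehat\PP$ be the equivalent measure under which $Z$ is a Brownian motion started at $y$. On $\cF^B_t$,
\begin{equation}\label{girs}
\frac{d\PP}{d\widehat\PP}=\exp\Big(v(Z_t-y)-\frac{v^2t}2-v\varphi(t)+\int_0^t\varphi'dZ-\frac12\int_0^t(\varphi')^2ds\Big).
\end{equation}
Here $\int_0^T(\varphi')^2ds\le p^2$. Since $\varphi'$ and $\varphi''$ are nonnegative, integration by parts gives
\begin{equation}\label{ibp}
\int_0^t\varphi'dZ\le\varphi'(t)Z_t\le(p/s_0)Z_t,\qquad t\le\tau\wedge T .
\end{equation}
At $t=\tau$, these formulas and the Brownian first passage density give (iii).

The transition density of Brownian motion killed at zero is
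\[
p_T(y,w)=(2\pi T)^{-1/2}e^{-(y-w)^2/(2T)}(1-e^{-2yw/T}).
\]
It is at most $ywT^{-3/2}$, and is comparable to this quantity when $y,w\le2\sqrt T$. For $v<1$, \eqref{girs} and \eqref{ibp} give
\[
J(y)\le\Theta e^{-vy}\int_0^\infty e^{-(1-v)w/2}p_T(y,w)\,dw,
\]
which proves (i). For $v=1$, removing only the linear drift gives
\[
J(y)=\Theta e^{-y}\,\PP\big(y+\varphi(t)+B_t>0\text{ for all }t\le T\big).
\]
As $\varphi\le p\log2$ on $[0,T/2]$, this probability is $\lesssim(1+y)T^{-1/2}$.

For (ii), condition $\widehat\PP$ on $\tau>T$ and $Z_T=w$. Then $Z$ is a three-dimensional Bessel bridge. It is a mixture of moduli of three-dimensional Brownian bridges whose endpoints have moduli $y$ and $w$. By the triangle inequality, its mean at time $t$ is at most $l(t)+\sqrt{3(T-t)}$, where $l(t)=y+(w-y)t/T$. Now
\[
\int_0^T\varphi'dZ=\frac{f(T)(w-y)}T-\int_0^T\varphi''(Z-l)\,dt .
\]
The conditional mean of this expression is at least
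\[
-\frac{2f(T)}{\sqrt T}-\int_0^\infty|f''(s)|\sqrt{3s}\,ds,
\]
which is bounded below uniformly in $T\ge1$. Jensen's inequality yields
\[
J(y)\gtrsim\Theta e^{-vy}\int_0^{\sqrt T}e^{-(1-v)w}p_T(y,w)\,dw,
\]
and (ii) follows.
\eof

The next lemma turns any upper bound for $\Phi$ into another upper bound.

\begin{lemma}\label{self}
If $\Psi$ is continuous and $\Phi\le\Psi$ on $[0,T]$, then
\[
\Phi(T)\le4\,\E\min_{0\le s\le T}\sqrt{\Psi(s)}\,e^{G_s}.
\]
\end{lemma}

\pf Given a control, choose $U_0$ so that $\E U_T=\E U_T^2$. The common value $R$ equals $(\E U_T)^2/\E U_T^2$. Let $\tau$ be the first time that $U_t\ge2\sqrt{\Psi(T-t)}$. On $\{\tau\le T\}$, the submartingale property gives
\[
A:=\E[U_T^2\mid\cF^B_\tau]\ge4\Psi(T-\tau).
\]
Given $\cF^B_\tau$, the remainder of $u$ is a control for the shifted Brownian motion. Therefore
\[
\E[U_T\mid\cF^B_\tau]\le\sqrt{\Psi(T-\tau)A}\le A/2 .
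\]
It follows that $\E[U_T;\tau\le T]\le R/2$, and so $R\le2\E[U_T;\tau>T]$. On $\{\tau>T\}$, \eqref{voc} gives $U_T\le2\sqrt{\Psi(s)}e^{G_s}$ for every $s$.
\eof

\begin{theorem}\label{Phi}
For $0<k\le1$, we have $\Phi(T)\asymp g_k(T)$ for all $T\ge0$. For $k>1$, we have $\Phi(T)\ge(1-k^{-2})^2$ for all $T\ge0$.
\end{theorem}

\pf The first assertion is trivial for $T\le1$.

\emph{Case $0<k<1/4$.} Take $U_0=1$. Then $\E U_T\le e^{(k-1/2)T}$ and $\E U_T^2\ge1$, which gives the upper bound.

For the lower bound, let $v=2(1-\sqrt k)\in(1,2)$. Let $\tau$ be the first time that $B_t=1+vt$, and take $u=k\one_{\{t\ge\tau\}}$. Changing the drift of $B$ to $1$, we find
\[
\E U_T\ge e^{(k-1/2)T}\,\PP\big(B_t<1+(v-1)t\text{ for all }t\big)=e^{(k-1/2)T}(1-e^{-2(v-1)}).
\]
Changing the drift to $2$ gives $\E U_T^2=\E U_{\tau\wedge T}^2\le\E e^{2k\tau'}$. Here $\tau'$ is the passage time to $1$ of a Brownian motion with drift $2\sqrt k$, so $\E e^{2k\tau'}=e^{2\sqrt k}$. The lower bound follows.

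\emph{Case $1/4\le k<1$.} Use Lemma \ref{barrier} with $v=2(1-\sqrt k)\in(0,1]$, $p=\kappa/(2-v)$ and any admissible $s_0$. Put
\[
H(s)=e^{-v^2s/2-2f(s)}.
\]
Then $H\asymp g_k$. Since $\nu+v^2/4=v$ and $vp+\kappa=2p$, we have
\[
\sqrt{H(s)}e^{G_s}=e^{Z_{T-s}-Z_T},\qquad \Theta T^{-\kappa}\asymp H(T)\quad(T\ge1).
\]
Thus \eqref{fubini} with $y_0=0$ and Lemma \ref{barrier}(i) give
\[
\E\min_{s\le T}\sqrt{H(s)}e^{G_s}\lesssim H(T).
\]
This estimate also holds for $T\le1$, since its left side is at most $1$.

Fix $T_0$ and let $K=\sup_{s\le T_0}\Phi(s)/H(s)<\infty$. Lemma \ref{self} with $\Psi=KH$ gives $\Phi(T)\le C\sqrt K H(T)$ for all $T\le T_0$. Hence $K\le C^2$. As $C$ does not depend on $T_0$, the upper bound is proved.

For the lower bound, let $T\ge1$, start $Z$ from $1$, and take $u=k\one_{\{t\ge\tau\}}$, where $\tau$ is the first zero of $Z$. For a suitable $U_0$,
\[
U_t=\sqrt{H(T-t)}\,e^{-Z_t},\qquad t\le\tau\wedge T .
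\]
So $\E U_T\ge J(1)\gtrsim H(T)$. Since $U^2$ is a martingale after $\tau$, Lemma \ref{barrier} gives
\begin{align*}
\E U_T^2&\le J(1)+\E[H(T-\tau);\tau\le T]\\
&\lesssim H(T)+\Theta\int_0^T(1+t)^{-3/2}(1+T-t)^{-\kappa}dt\lesssim H(T).
\end{align*}
Consequently $\Phi(T)\gtrsim H(T)$.

\emph{Case $k=1$.} Lemma \ref{self} with $\Psi=1$ and the reflection principle give
\[
\Phi(T)\le4\E e^{-|B_T|}\lesssim(1+T)^{-1/2}.
\]
For the lower bound, let $T\ge1$, take $v=0$, $p=2$, $s_0=4$, and start $Z$ from $\sqrt T$. A scalar equation with unit diffusion and bounded measurable drift has a unique strong solution \cite{Zv}. We may therefore define $V$ by
\[
dV=dB-\big(\varphi'(t)+\one_{\{V>0\}}\big)dt,\qquad V_0=-\sqrt T .
\]
Then $U_t=e^{V_t-f(T-t)}$ corresponds to the control $u=\one_{\{V>0\}}$, and $V=-Z-\int_0^\cdot u\,ds$. The last integral increases only while it is smaller than $-Z$. Hence $\int_0^Tu\,ds\le(\min_{t\le T}Z_t)^-$. By \eqref{fubini} and Lemma \ref{barrier}(ii),
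\[
\E U_T\ge\int_{\sqrt T}^{2\sqrt T}J(y)\,dy\gtrsim T^{-1/2}.
\]
For $A(t)=\E U_t^2$, the upper bound for $\Phi$ gives
\[
A'(t)=2\E[U_t^2;V_t\le0]\le2e^{-f(T-t)}\E U_t\lesssim(1+T-t)^{-2}(1+t)^{-1/4}\sqrt{A(t)} .
\]
Integrating, we obtain $\sqrt{A(T)}\lesssim U_0+T^{-1/4}$. This example thus satisfies
\begin{equation}\label{critical}
U_0\le e^{-\sqrt T},\qquad \E U_T\gtrsim T^{-1/2},\qquad \E U_T^2\lesssim T^{-1/2},
\end{equation}
which proves the lower bound.

\emph{Case $k>1$.} The diffusion
\[
dV=dB+\big(\tfrac{k-1}2-k\one_{\{V>0\}}\big)dt
\]
has invariant density $\frac{k^2-1}{2k}e^{-k|x|-x}$. Start it from this law, independently of $B$. Then $\E e^{V_T}=1-k^{-2}$ and $\E e^{2V_T}=1$. Given $V_0$, the variable $e^{V_T}$ is a constant multiple of $U_T$ for the control $u=k\one_{\{V>0\}}$. Therefore
\[
1-k^{-2}\le\sqrt{\Phi(T)}\;\E\sqrt{\E[e^{2V_T}\mid V_0]}\le\sqrt{\Phi(T)},
\]
as claimed.
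\eof

\section{Solution to the worst-case problem \eqref{worst}}\label{sec:sol}

\begin{theorem}\label{main}
Let $0<k\le1$, and define $g_k,\chi_k$ by \eqref{g} and \eqref{chi}. There are constants $0<c_k\le C_k<\infty$ such that
\[
c_k\big(g_k(T)+\chi_k(q)\big)\le N^*(T,k,q)\le C_k\big(g_k(T)+\chi_k(q)\big)
\]
for all $T>0$ and $0\le q\le1/2$. If $k>1$, then $(1-k^{-2})^2\le N^*(T,k,q)\le1$ for all $T>0$ and $q\ge0$.
\end{theorem}

\pf Take $m=n=1$, $\mu=\sigma=1$, $B=-W$ and no switching. Let the interest rate be any control $u$. The solution of \eqref{U} with $\zeta=0$ is then a $(k-\frac12)$-deflator. Hence $N^*(T,k,q)\ge\Phi(T)$. Theorem \ref{Phi} gives the assertion for $k>1$, and $N^*\gtrsim g_k(T)$ for $k\le1$.

For $q>0$, the upper bound and the bound $N^*\gtrsim\chi_k(q)$ are Lemmas \ref{upper} and \ref{lower} below. The upper bound for $q=0$ follows by letting $q\downarrow0$.
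\eof

We first reduce a market in the class \eqref{worst} to equation \eqref{U}.

\begin{lemma}\label{reduce}
For every market in the class \eqref{worst}, there is a solution of \eqref{U}, on an extension of the probability space, such that
\begin{equation}\label{budget}
\E U_T\ge N,\qquad \E U_T^2\le N,\qquad \E\int_0^T\zeta^2dt\le qN .
\end{equation}
\end{lemma}

\pf Let $D$ be a $(k-\frac12)$-deflator with $\E D_T=\E D_T^2=N$. As $\eta=0$ and $2k-1-2r+|\theta|^2\ge0$, It\^o's formula for $D^2$ gives
\begin{equation}\label{energy}
\E\int_0^T\sum_j\lambda_j\psi_j^2\,dt\le N .
\end{equation}

Next apply It\^o's formula to $\phi_\eps(D)$, where $\phi_\eps(x)=(x+\sqrt{x^2+\eps^2})/2$. We have $0\le\phi_\eps'\le1$ and $0\le x^2\phi_\eps''(x)\le\eps/2$. Letting $\eps\downarrow0$, dominated convergence gives
\[
dD^+=\big[(k-\tfrac12-r)D^++\widehat\zeta\,\big]dt-D^+\theta'dW+\sum_j\big[(D_{t-}+\psi_j)^+-D_{t-}^+\big]d\Pi^j,
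\]
where
\[
\widehat\zeta=\sum_j\lambda_j\Big[(D+\psi_j)^+-D^+-\big(\one_{\{D>0\}}+\tfrac12\one_{\{D=0\}}\big)\psi_j\Big].
\]
Each bracket in the last sum lies in $[0,|\psi_j|]$. Hence $\widehat\zeta\ge0$ and $\widehat\zeta^{\,2}\le q\sum_j\lambda_j\psi_j^2$.

Adjoin an independent Brownian motion $W^0$ and set
\[
dB=-|\theta|^{-2}\theta'dW+\sqrt{1-|\theta|^{-2}}\,dW^0 .
\]
By L\'evy's theorem, $B$ is a Brownian motion in the enlarged filtration. Since $d\langle D^+,B\rangle=D^+dt$, the martingale part of $D^+$ is $\int D^+dB+M$, where $M$ is square integrable and strongly orthogonal to $B$.

Write ${}^oA_t=\E[A_t\mid\cF^B_t]$ for the optional projection of a process $A$. Brownian martingale representation gives ${}^oM=0$. The projection commutes with integration against $dt$ and $dB$, because the future increments of $B$ are independent of the enlarged past. So $U={}^o(D^+)$ solves \eqref{U} with
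\[
u={}^o(rD^+)/U\in[0,k],\qquad \zeta={}^o\widehat\zeta,
\]
where $0/0=0$. Finally, \eqref{budget} follows from $D_T^+\ge D_T$, Jensen's inequality and \eqref{energy}.
\eof

When $1/2<k<1$ and $0<q\le1/2$, both bounds will use the scales $\eps$ and $L$ defined by
\begin{equation}\label{scales}
\eps=e^{-L},\qquad \eps^{2k}=q/\sqrt{\log(1/q)} .
\end{equation}
They satisfy $L\asymp\log(1/q)$ and $\eps^{2\nu}=\chi_k(q)$.

\begin{lemma}\label{upper}
For $0<k\le1$, $T>0$ and $0<q\le1/2$, we have $N^*(T,k,q)\lesssim g_k(T)+\chi_k(q)$.
\end{lemma}

\pf Fix a market and take $U$ from Lemma \ref{reduce}.

\emph{Step 1: separating the source when $k<1$.} Write $U=U^0+U^1$, where both terms solve \eqref{U} with the same control, $U^0$ has no source, and $U^1$ starts from zero. Both are nonnegative, so $\E(U^i_T)^2\le N$. If $\E U_T^0\ge N/2$, then $N^2/4\le\Phi(T)N$, and Theorem \ref{Phi} applies. We may therefore assume that $\E U_T^1\ge N/2$.

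If $k<1/2$, then \eqref{voc} and \eqref{budget} give
\[
\frac N2\le\int_0^Te^{(k-1/2)s}\,\E\zeta_{T-s}\,ds\le\sqrt{\frac{qN}{1-2k}},
\]
so $N\lesssim q$.

\emph{Step 2: the range $1/2\le k<1$.} Since $x\le\min(x,1)+x^2/4$, we have $\E\min(U_T^1,1)\ge N/4$. For integers $0\le j<T$, put
\[
\xi_j=\int_j^{(j+1)\wedge T}\zeta_{T-s}e^{G_s-G_j}ds,\qquad x_j=\E\xi_j,\qquad F_j(x)=\E\min(1,xe^{G_j}).
\]
Then $U_T^1\le\sum_j\xi_je^{G_j}$. Each $\xi_j$ is $\cF^B_{T-j}$-measurable, hence independent of $G_j$. Also $\sum_jx_j^2\le eqN$ by \eqref{budget}.

The function $F_j$ is increasing and concave, with $F_j(0)=0$. Thus $F_j(x)\le(1+x/\eps)F_j(\eps)$ for every $\eps>0$. Subadditivity of $\min(\cdot,1)$, Jensen's inequality and the Cauchy--Schwarz inequality give
\[
\frac N4\le\sum_jF_j(x_j)\le\sum_jF_j(\eps)+\frac1\eps\Big(eqN\sum_jF_j(\eps)^2\Big)^{1/2}.
\]
Consequently
\begin{equation}\label{sum}
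N\lesssim\Big(1+q\eps^{-2}\max_jF_j(\eps)\Big)\sum_jF_j(\eps).
\end{equation}
If $k=1/2$, then $F_j(\eps)\le\min(\eps,\sqrt\eps\,e^{-j/8})$. Choosing $\eps=q$ gives $N\lesssim q\log(1/q)$.

If $1/2<k<1$, choose $\eps$ by \eqref{scales}. A change of measure with density $e^{2\nu G_j}$ shows that
\[
F_j(\eps)=\eps^{2\nu}\,\E\,\omega(B_j+\nu j-L),\qquad \omega(y)=\min(1,e^y)e^{-2\nu y}.
\]
As $0<2\nu<1$, the function $\omega$ decays exponentially in both directions. The random walk $B_j+\nu j$ has positive drift. By the strong Markov property, its expected number of visits to a unit interval is bounded uniformly over all such intervals. Hence $\sum_jF_j(\eps)\lesssim\eps^{2\nu}$.

We also have $\max_jF_j(\eps)\lesssim\eps^{2\nu}L^{-1/2}$. For $j\ge L/(2\nu)$, this follows by bounding the Gaussian density. For smaller $j$, we have $B_j+\nu j-L\le-L/4$ outside an event of probability at most $e^{-\nu L/16}$. Now \eqref{sum} yields
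\[
N\lesssim\eps^{2\nu}\big(1+q\eps^{-2k}L^{-1/2}\big)\lesssim\chi_k(q).
\]

\emph{Step 3: the case $k=1$.} Let $\tau$ be the first time that $U\ge2$. On $\{\tau\le T\}$, we have $A:=\E[U_T^2\mid\cF^B_\tau]\ge4$, and so $\E[U_T\mid\cF^B_\tau]\le\sqrt A\le A/2$. By \eqref{budget}, it follows that $N/2\le\E[U_T;\tau>T]$.

Here $G$ is a standard Brownian motion, which we extend to $[0,\infty)$. Put $L=\frac14\log(1/q)$ and $T_1=T\wedge L^2$, and let $\varrho$ be the passage time of $G$ to $L$. Apply \eqref{voc} pathwise, at a minimum point of $G$ on $[0,\varrho\wedge T_1]$. This gives
\[
\frac N2\le2\,\E\min_{s\le\varrho\wedge T_1}e^{G_s}+e^L\,\E\int_{T-T_1}^T\zeta\,dt .
\]
Since $\PP(\min_{s\le\varrho}G_s>-x)=x/(x+L)$, we have $\E\min_{s\le\varrho}e^{G_s}\le1/L$. The reflection principle gives $\E\min_{s\le T_1}e^{G_s}\lesssim(1+T_1)^{-1/2}$. The source term is at most $e^LL\sqrt{qN}=Le^{-L}\sqrt N$. Therefore
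\[
N\lesssim(1+T_1)^{-1/2}+L^{-1}+L^2e^{-2L}\lesssim(1+T)^{-1/2}+L^{-1},
\]
which is the required bound.
\eof

Conversely, a source can be produced by a single regime switch. The deflator jumps to a negative value at the switch, and the compensator of this jump raises it beforehand.

\begin{lemma}\label{realize}
Let $k,q,T_1>0$, and let $U$ solve \eqref{U} on $[0,T_1]$ with $U_0=0$ and a nonzero source $\zeta$. Then, for every $T>0$,
\begin{equation}\label{real}
N^*(T,k,q)\ge\frac{e^{-qT_1}}2\cdot
\frac{\big(\E U_{T_1}-\E\int_0^{T_1}e^{-(T_1-t)/2}\zeta_t\,dt\big)^2}{\E U_{T_1}^2+q^{-1}\E\int_0^{T_1}\zeta_t^2\,dt}.
\end{equation}
If $u=0$ and $T\ge T_1$, this lower bound holds for a market whose coefficients are constant in each regime.
\end{lemma}

\pf By Lemma \ref{dual}, we may assume $T\ge T_1$. Take $m=n=1$, $\mu=\sigma=1$ and two regimes, with $q_{12}=q_{21}=q$ and $i_0=1$. The event $A=\{\alpha_{T-T_1}=1\}$ has probability at least $1/2$.

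Move the time origin to $T-T_1$, and let $B$ be the subsequent increment of $-W$. Let the interest rate be $k$ in regime $2$. In regime $1$, let it be $0$ before the new origin and $u$ afterwards. Denote the first two switching times after the origin by $\tau_1<\tau_2$. Set $D=0$ before the origin and outside $A$. On $A$, set
\[
D_t=\begin{cases}
e^{qt}U_t,&0\le t<\tau_1,\\
-q^{-1}e^{qt}\zeta_{\tau_1}\exp\big(B_t-B_{\tau_1}-(t-\tau_1)\big),&\tau_1\le t<\tau_2,\\
0,&t\ge\tau_2.
\end{cases}
\]
The prospective jump is $\psi=-D_{t-}-q^{-1}e^{qt}\zeta_t$ up to $\tau_1$, and $\psi=-D_{t-}$ on $(\tau_1,\tau_2]$. Between jumps, in both cases,
\[
dD=\big[(k-\tfrac12-r)D-q\psi\big]dt+D\,dB .
\]
Thus $D$ is a $(k-\frac12)$-deflator.

Given $A$, we have $\PP(\tau_1>T_1)=e^{-qT_1}$ and $\PP(\tau_1\in dt,\tau_2>T_1)=qe^{-qT_1}dt$ for $t\le T_1$. Independence of the chain and $B$ gives
\begin{align*}
\E[D_{T_1}\mid A]&=\E U_{T_1}-\E\int_0^{T_1}e^{-(T_1-t)/2}\zeta_t\,dt,\\
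\E[D_{T_1}^2\mid A]&=e^{qT_1}\Big(\E U_{T_1}^2+q^{-1}\E\int_0^{T_1}\zeta_t^2\,dt\Big).
\end{align*}
Now apply Lemma \ref{dual}.
\eof

Take $u=0$, $\zeta=1$ and $T_1=1$ in this lemma. The difference in the numerator is $\int_0^1e^{-s/2}(e^{ks}-1)ds\ge k/4$, and $\E U_1^2\le e^{2k}$. Hence there is an absolute constant $c_0>0$ such that
\begin{equation}\label{easy}
N^*(T,k,q)\ge c_0k^2q,\qquad T>0,\quad 0<k\le2,\quad 0<q\le\tfrac12 .
\end{equation}

\begin{lemma}\label{lower}
For $0<k\le1$, $T>0$ and $0<q\le1/2$, we have $N^*(T,k,q)\gtrsim\chi_k(q)$.
\end{lemma}

\pf By \eqref{easy}, it suffices to consider $k\ge1/2$ and $q$ sufficiently small in terms of $k$. In each construction below, $qT_1\to0$ as $q\downarrow0$.

\emph{Case $k=1/2$.} Take $u=0$, $\zeta=1$ and $T_1=\log(1/q)$. Then $\E U_{T_1}=T_1$, and Minkowski's inequality gives $\E U_{T_1}^2\le4/q$. The right side of \eqref{real} is $\gtrsim q(T_1-2)^2/(T_1+4)\gtrsim qT_1$.

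\emph{Case $k=1$.} Take $T_1=\log^2(1/q)$, and let $\overline U$ be the example \eqref{critical} for this horizon. Then $\overline U_0\le q$, so $\E\overline U_t^2\le e^2q^2$ for $t\le1$. The process $U_t=(t\wedge1)\overline U_t$ solves \eqref{U} with the same control and the source $\zeta_t=\overline U_t\one_{\{t\le1\}}$. Both source terms in \eqref{real} are $O(q)$. By \eqref{critical}, the right side of \eqref{real} is $\gtrsim T_1^{-1/2}$.

\emph{Case $1/2<k<1$.} Use the scales \eqref{scales}, and put
\[
\chi=\eps^{2\nu},\qquad w=\sqrt L+1,\qquad T_1=L/\nu+w,\qquad
\widehat U_t=\eps\int_0^{t\wedge w}e^{B_t-B_s-\nu(t-s)}ds .
\]
For a constant $K\ge1$ to be chosen, let $\tau$ be the first time in $[0,T_1]$ that
\[
\widehat U_t=Ke^{-\nu(T_1-t)/4}.
\]
Take $u=k\one_{\{t\ge\tau\}}$ and $\zeta=\eps\one_{\{t\le w\wedge\tau\}}$. Then $U=\widehat U$ up to $\tau$, and $U^2$ is a martingale afterwards. The source terms in \eqref{real} satisfy
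\[
\E\int_0^{T_1}e^{-(T_1-t)/2}\zeta\,dt\le2\eps=o(\chi),\qquad
q^{-1}\E\int_0^{T_1}\zeta^2dt\le\frac{\eps^2w}q\lesssim\chi .
\]
It remains to prove $\E U_{T_1}^2\lesssim\chi$ and $\E U_{T_1}\gtrsim\chi$. Until $K$ is fixed, implicit constants do not depend on it.

Dufresne's identity \cite{Du} states that $\int_0^\infty e^{B_s-\nu s}ds$ has the law of $2/\Gamma$, where $\Gamma$ is a gamma variable with shape $2\nu$ and scale $1$. By time reversal, $\PP(\widehat U_t+\eps\ge x)\lesssim\chi x^{-2\nu}$ for all $x>0$. On an interval $I$ of length at most $1$ starting at $t$, we have $\sup_I\widehat U\le(\widehat U_t+\eps)e^{\operatorname{osc}_IB}$. The last factor is independent of $\widehat U_t$ and has bounded moments of each order. Thus
\begin{equation}\label{tail}
\PP\big(\sup\nolimits_I\widehat U\ge x\big)\lesssim\chi x^{-2\nu},\qquad x>0 .
\end{equation}
In particular, the events $E_j=\{j\le T_1-\tau<j+1\}$, $j\ge0$, satisfy
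\begin{equation}\label{Ej}
\PP(E_j)\lesssim\chi K^{-2\nu}e^{\nu^2j/2}.
\end{equation}
As $\nu<1$, \eqref{tail} and \eqref{Ej} give
\[
\E U_{T_1}^2\le\E\min(\widehat U_{T_1},K)^2+\sum_{j\ge0}K^2e^{-\nu j/2}\PP(E_j)\lesssim K^2\chi .
\]

For the first moment, write $\widehat U_{T_1}=\eps\int_{L/\nu}^{T_1}e^{G_s}ds$, with $G$ defined for the horizon $T_1$. The passage time of $G$ to $L+1$ has density
\[
e^{-2\nu(L+1)}\frac{L+1}{\sqrt{2\pi s^3}}\exp\Big(-\frac{(L+1-\nu s)^2}{2s}\Big).
\]
This is $\gtrsim\chi/\sqrt L$ on $[L/\nu,L/\nu+\sqrt L]$. After the passage, $G$ stays above $L$ for one unit of time with a fixed positive probability. Therefore
\begin{equation}\label{hit}
\PP(\widehat U_{T_1}\ge1)\gtrsim\chi .
\end{equation}

We must remove the paths that reach the barrier. For large $L$, the event $\{\tau\le w\}$ requires $\operatorname{osc}_{[0,w]}B\ge L/2$. Its probability is thus at most $2e^{-L^2/(32w)}=o(\chi)$. On $E_j\cap\{\tau>w\}$, Markov's inequality with exponent $\nu$ gives
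\[
\PP(\widehat U_{T_1}\ge1\mid\cF^B_\tau)\le\widehat U_\tau^{\,\nu}e^{-\nu^2(T_1-\tau)/2}\le K^\nu e^{-3\nu^2j/4}.
\]
Summing with \eqref{Ej}, we obtain
\[
\PP(\widehat U_{T_1}\ge1,\ \tau\le T_1)\le C\chi K^{-\nu}+o(\chi).
\]
Fix $K$ large in terms of $k$. Then \eqref{hit} yields $\E U_{T_1}\ge\PP(\widehat U_{T_1}\ge1,\tau>T_1)\gtrsim\chi$ for small $q$.
\eof

We next compare Theorem \ref{main} with the setting of \cite{ZY,Xie}, where the coefficients are deterministic in each regime.

\begin{proposition}\label{det}
Let $k>1/2$, $T>0$ and $0\le q\le1/2$. Consider the markets satisfying Assumptions \ref{A1} and \ref{A2} and $\max_i|q_{ii}|\le q$ whose coefficients are deterministic functions of $(t,i)$. The supremum of $N$ over these markets is $\asymp e^{-T}+q^{1/(2k)}$.
\end{proposition}

\pf The BSDEs of \cite[Section 5]{HSX2} for $P$ and $Ph_2$ become linear ordinary differential equations, with solutions
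\begin{align*}
P(t,i)&=\E\big[e^{\int_t^T(2r-|\theta|^2)ds}\mid\alpha_t=i\big],\\
P(t,i)h_2(t,i)&=\E\big[e^{\int_t^T(r-|\theta|^2)ds}\mid\alpha_t=i\big].
\end{align*}
So $0<h_2\le1$ and $P\le e^{(2k-1)(T-t)}$. The Cauchy--Schwarz inequality gives $Ph_2^2\le e^{-(T-t)}$. In this setting, the formula for $N$ in \cite{HSX2} reads
\[
N=P(0,i_0)h_2(0,i_0)^2+\E\int_0^T\sum_jq_{\alpha_tj}P(t,j)\big(h_2(t,\alpha_t)-h_2(t,j)\big)^2dt .
\]
The investor in \eqref{N} may hold no stock until time $T-T_1$. Applying these estimates to the remaining period gives
\[
N\le e^{-T_1}+\frac{qe^{(2k-1)T_1}}{2k-1},\qquad 0<T_1\le T.
\]
The choice $T_1=T\wedge\frac1{2k}\log(1/q)$ proves the upper bound.

A constant interest rate and $\theta=1$ give $N=e^{-T}$. It remains to consider $q>0$ and $T\ge T_1:=1+\frac1{2k}\log(1/q)$. Apply Lemma \ref{realize} with $u=0$ and $\zeta=\one_{[0,1]}$. The numerator in \eqref{real} is $\gtrsim e^{(2k-1)T_1}$, and the denominator is $\lesssim1/q$. The resulting market has $N\gtrsim q^{1/(2k)}$.
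\eof

\begin{remark}
The restriction $m=n$ cannot be dropped from Theorem \ref{main}. Let $T\ge2$, $m=1$, $n=2$, $\mu=1$ and $\sigma=(1,0)$, with no switching. Let $\iota$ be the sign of $W_2(T-1)-W_2(T-2)$, and put $r=k\one_{\{t>T-1,\ \iota=-1\}}$. The process that vanishes before $T-2$ and afterwards equals
\[
D_t=\E[\iota\mid\cF_t]\exp\Big(W_1(T-2)-W_1(t)-\frac{t-T+2}2-\int_0^tr\,ds\Big)
\]
is a $0$-deflator. It gives $N\ge(1-e^{-k})^2/(4e^2)$ for every $T\ge2$.
\end{remark}

\section{Application to general asset-liability markets}\label{sec:app}

We now allow any $m\le n$ and any generator.

\begin{theorem}\label{general}
Let $k\ge0$ and $T>0$. Under Assumptions \ref{A1} and \ref{A2}, every target $z\in\R$ is feasible, and the frontier \eqref{frontier} satisfies
\begin{equation}\label{universal}
\frac1S=\sqrt{\frac N{1-N}}\le k+\frac1{\sqrt{e^T-1}} .
\end{equation}
For each $k$ and $T$, the supremum of $1/S$ over these markets is at least an absolute positive constant times the right side. The coefficient of $k$ in \eqref{universal} cannot be replaced by a number smaller than $1/\sqrt2$.
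\end{theorem}

\pf Let $D$ be a $(k/2)$-deflator with $D_0\ne0$, and put $\bar r=r-k/2$. The functions $a(t)=\E D_t$ and $A(t)=\E D_t^2$ are absolutely continuous. Since $|\theta|\ge1$ and $\theta'\eta=0$,
\[
a'=-\E[\bar rD],\qquad A'\ge A-2\E[\bar rD^2]\ge(1-k)A .
\]
In particular, $A>0$. Set $y=a^2/A\in[0,1]$ and observe that $\E(1-aD/A)^2=1-y$. As $|\bar r|\le k/2$, the Cauchy--Schwarz inequality yields
\[
y'\le-y-\frac{2a}A\,\E\Big[\bar rD\Big(1-\frac aAD\Big)\Big]\le-y+k\sqrt{y(1-y)}=:F(y).
\]

Put $s=(e^t-1)^{-1/2}$, $w=k+s$ and $\bar y=w^2/(1+w^2)$. Then $\bar y(0+)=1$ and $s'=-s(1+s^2)/2$. Hence
\[
\bar y'=-\frac{ws(1+s^2)}{(1+w^2)^2}\ge-\frac{ws}{1+w^2}=F(\bar y).
\]
The function $F$ is nonincreasing on $[k^2/(1+k^2),1]$, and this interval contains the range of $\bar y$. Thus $(y-\bar y)'\le0$ almost everywhere on $\{y>\bar y\}$, which implies $y(T)\le\bar y(T)$.

If $D_0=0$, add a small multiple of a positive deflator and pass to the limit. Lemma \ref{dual} now gives $N\le\bar y(T)<1$. This proves feasibility and \eqref{universal}.

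For optimality, a constant interest rate and $\theta=1$ give $1/S=(e^T-1)^{-1/2}$. If $0<k\le2$, then \eqref{easy} with $q=1/2$ gives $\sup1/S\ge k\sqrt{c_0/2}$. If $k\ge2$, Theorem \ref{main} gives
\[
\sup\frac1S\ge\frac{k^2-1}{\sqrt{2k^2-1}} .
\]
The right side is at least $k/2$ and is asymptotic to $k/\sqrt2$ as $k\to\infty$. Both optimality assertions follow.
\eof

\begin{remark}
In the units of Remark \ref{scale}, inequality \eqref{universal} reads
\[
\frac1S\le\frac\Delta{\vartheta^2}+\frac1{\sqrt{e^{\vartheta^2T}-1}} .
\]
We have not determined the best coefficient of $\Delta/\vartheta^2$, which lies in $[1/\sqrt2,1]$. The constants in Theorem \ref{main} are not claimed to be uniform in $k$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BSW} V. E. Bene\v{s}, L. A. Shepp and H. S. Witsenhausen, Some solvable stochastic control problems, \emph{Stochastics} 4 (1980), 39--83.

\bibitem{BBHR} J. Berestycki, \'E. Brunet, S. C. Harris and M. Roberts, Vanishing corrections for the position in a linear model of FKPP fronts, \emph{Comm. Math. Phys.} 349 (2017), 857--893.

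\bibitem{Br} M. Bramson, Convergence of solutions of the Kolmogorov equation to travelling waves, \emph{Mem. Amer. Math. Soc.} 44 (1983), no. 285.

\bibitem{CV} J. Y. Campbell and L. M. Viceira, The term structure of the risk-return tradeoff, NBER Working Paper 11119, 2005.

\bibitem{Ce} A. \v{C}ern\'y, The Hansen ratio in mean--variance portfolio theory, arXiv:2007.15980.

\bibitem{CK} A. \v{C}ern\'y and J. Kallsen, On the structure of general mean-variance hedging strategies, \emph{Ann. Probab.} 35 (2007), 1479--1531.

\bibitem{CYY} P. Chen, H. Yang and G. Yin, Markowitz's mean-variance asset-liability management with regime switching: a continuous-time model, \emph{Insurance Math. Econom.} 43 (2008), 456--465.

\bibitem{CL} Y. Chen and P. Luo, Non-homogeneous stochastic linear-quadratic optimal control problems with multi-dimensional state and regime switching, arXiv:2404.00382.

\bibitem{Du} D. Dufresne, The distribution of a perpetuity, with applications to risk theory and pension funding, \emph{Scand. Actuar. J.} (1990), 39--79.

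\bibitem{GR} P. Guasoni and S. Robertson, Portfolios and risk premia for the long run, \emph{Ann. Appl. Probab.} 22 (2012), 239--284.

\bibitem{Ha} B. Hajek, Mean stochastic comparison of diffusions, \emph{Z. Wahrsch. Verw. Gebiete} 68 (1985), 315--329.

\bibitem{HJ} L. P. Hansen and R. Jagannathan, Implications of security market data for models of dynamic economies, \emph{J. Political Economy} 99 (1991), 225--262.

\bibitem{HR} L. P. Hansen and S. F. Richard, The role of conditioning information in deducing testable restrictions implied by dynamic asset pricing models, \emph{Econometrica} 55 (1987), 587--613.

\bibitem{HSX1} Y. Hu, X. Shi and Z. Q. Xu, Constrained stochastic LQ control with regime switching and application to portfolio selection, \emph{Ann. Appl. Probab.} 32 (2022), 426--460.

\bibitem{HSX2} Y. Hu, X. Shi and Z. Q. Xu, Non-homogeneous stochastic LQ control with regime switching and random coefficients, arXiv:2201.01433.

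\bibitem{LZ} A. E. B. Lim and X. Y. Zhou, Mean-variance portfolio selection with random parameters in a complete market, \emph{Math. Oper. Res.} 27 (2002), 101--120.

\bibitem{SWZ} Y. Shen, J. Wei and Q. Zhao, Mean-variance asset-liability management problem under non-Markovian regime-switching models, \emph{Appl. Math. Optim.} 81 (2020), 859--897.

\bibitem{Xie} S. Xie, Continuous-time mean-variance portfolio selection with liability and regime switching, \emph{Insurance Math. Econom.} 45 (2009), 148--155.

\bibitem{ZL} X. Y. Zhou and D. Li, Continuous-time mean-variance portfolio selection: a stochastic LQ framework, \emph{Appl. Math. Optim.} 42 (2000), 19--33.

\bibitem{ZY} X. Y. Zhou and G. Yin, Markowitz's mean-variance portfolio selection with regime switching: a continuous-time model, \emph{SIAM J. Control Optim.} 42 (2003), 1466--1482.

\bibitem{Zv} A. K. Zvonkin, A transformation of the phase space of a diffusion process that removes the drift, \emph{Math. USSR-Sb.} 22 (1974), 129--149.

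\end{thebibliography}

\end{document}
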